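\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathbb H}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tm}{\tilde\mu}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\lo}{\underline\alpha_n}
\newcommand{\up}{\overline\alpha_n}

\title{Honest and locally optimal confidence intervals for the tail index under unobserved heterogeneity and random right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the tail index depends on an unrecorded covariate, the observed tail is a mixture of Pareto tails. Confidence limits for the index of such a mixture are constructed from randomly right-censored data. They are valid at every sample size and for every censoring distribution, and they need no second-order parameter. At each individual distribution they are as accurate as any valid limits designed for that distribution, up to a polylogarithmic factor in the sample size. The optimal accuracy is then determined. If the heaviest component is isolated, the error of the upper limit is, up to logarithms, a regularized Christoffel function of the mixing distribution. Given a lower bound on the weight of that component, the error of the lower limit is its square root. For a continuous covariate, the optimal error of the upper limit has order $(\log n)^{-2}$. Its exact constant, which involves a Bessel zero and an elliptic integral, is attained by the proposed limit. The exact constant is also found when follow-up is bounded.
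\end{abstract}

\section{Introduction}

The tail index of a heavy-tailed distribution governs how often very large values occur, and an estimate of it is of little use without a reliable margin of error; see \citet{dHF}. In insurance and survival studies, the largest values are often censored. Estimators for this situation were given by \citet{Bei07}, \citet{Ein08} and \citet{ABD16}.

\citet{ADB24} proposed likelihood, posterior and composite likelihood intervals for the tail index under censoring. These intervals treat the excesses over a threshold as Pareto variables, so they require the resulting bias to be negligible. The authors close by pointing to the influence of covariates, and their analysis of AIDS survival times separates patients by age. Some relevant covariates, however, are never recorded. The tail is then a mixture of Pareto tails. The bias may decay like an arbitrary power of the threshold, or like the inverse of its logarithm, and the analyst does not know which.

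The known results on \emph{honest} intervals, whose coverage holds uniformly over a class, are discouraging even for complete data. Over a class defined by a power bound on the second-order term, an honest interval has the worst-case length found by \citet{HW84}, even when the data are exactly Pareto; see \citet{Drees01}, \citet{SW24} and \citet[Theorem 5]{Zhou26}. \citet{CK14} obtain adaptation after excluding distributions by a separation condition. \citet{Zhou26} removes finitely many power terms of unknown exponent, but needs the order of the remainder. None of these classes contains tails with logarithmic factors, which a continuous covariate produces.

We show that honest adaptation is possible when the departure from the Pareto law is due to heterogeneity, and we determine its extent distribution by distribution. Theorem \ref{th1} gives limits that are valid in finite samples and nearly optimal at each mixture, under arbitrary censoring. Theorem \ref{th2} computes their accuracy for every mixture with finite mean index whose heaviest component is isolated. Theorem \ref{th3} gives exact constants for continuous covariates. For instance, one and the same upper limit is valid over all Pareto mixtures, has error $O(n^{-1/2})$ at each finite mixture, and attains the best possible constant at the rate $(\log n)^{-2}$ for a smooth covariate.

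Several of our tools are borrowed. Optimizing a functional over a confidence band goes back at least to \citet{Don88} and \citet{HS95}. Our benchmark is the modulus of continuity of \citet{DL91}, localized as in the work of \citet{CLX13} on shape constraints. The moment inequalities we use are those of Rayleigh, Temple and Weinstein for the bottom of a spectrum \citep[see][]{Kato49}. The rate $n^{-1/4}$ for overfitted finite mixtures is due to \citet{Chen95}, and Gauss quadrature is used for mixtures by \citet{WY20}. On the logarithmic scale our model is the exponential mixture of \citet{Jew82}. The closest analytic work is that of \citet{BG24}, who use duality and Hardy spaces to quantify the extrapolation of completely monotone functions, and obtain an exponent of the type seen in \eqref{eq:arccos}. \citet{Zhang26} bounds the mass at a given rate from finitely many noisy readings. We know of no earlier determination of the local accuracy of honest limits for the index of a mixture.

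Section \ref{s2} constructs the interval and states its optimality. Section \ref{s3} computes its length, and Section \ref{s4} treats two examples. Section \ref{s5} discusses limitations. All proofs are in the appendix.

\section{Confidence interval for the tail index of a Pareto mixture}\label{s2}

\textbf{Framework and notation.} Suppose that, given an unobserved covariate $W$, the variable $X$ has a Pareto tail of index $a(W)$ above a fixed threshold $u$. Let $Y$ be a censoring variable independent of $(X,W)$. We keep the observations with $\min(X,Y)>u$, condition on their number $n$, and divide them by $u$. We then have $n$ independent pairs $Z_i=\min(X_i,Y_i)$, $\delta_i=\mathbf 1\{X_i\le Y_i\}$, where
\begin{equation}\label{eq:model}
\PP(X_i>x)=\int x^{-s}\,\mu(ds),\qquad x\ge1,
\end{equation}
and $\mu$ is the law of $a(W)$ given $X>u$. The distribution $G$ of $Y_i$ on $(1,\infty]$ is unknown and arbitrary. The case $Y_i=\infty$ gives complete data. The tail \eqref{eq:model} is regularly varying, with tail index
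\[
\alpha=\alpha(\mu)=\inf\operatorname{supp}\mu .
\]

Let $\M$ be the set of all probability measures on $(0,\infty)$. Informative upper limits for $\alpha$ exist on all of $\M$. A lower limit needs some assumption, since a very heavy component of weight $o(1/n)$ is invisible. We shall use the classes
\begin{align*}
\M_c&=\{\mu:\mu(\{\alpha(\mu)\})\ge c\},\\
\M_c^\tau&=\{\mu\in\M_c:\mu((\alpha(\mu),\alpha(\mu)+\tau))=0\},\\
\M_{c,\gamma}&=\{\mu:\mu([\alpha(\mu),\alpha(\mu)+h])\ge ch^\gamma\text{ for }0<h\le1\},
\end{align*}
where $c,\tau,\gamma>0$. Only $\M_c^\tau$ implies a power bound on the second-order term.

We work on the scale $t=\log x$ and write
\[
S_\mu(t)=\int e^{-st}\mu(ds),\qquad f_\mu=-S_\mu',\qquad \Lambda_\mu=-\log S_\mu,\qquad Q(t)=\PP(\log Y\ge t).
\]
The number at risk and the Nelson--Aalen estimator are
\[
R(t)=\#\{i:\log Z_i\ge t\},\qquad \hat\Lambda(t)=\sum_{i:\,\log Z_i\le t}\frac{\delta_i}{R(\log Z_i)} .
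\]
Fix $\theta\in(0,1)$ and put $\mathcal D_n=\{n,n/2,n/4,\dots\}\cap[1,\infty)$. Let $\mathcal C_n$ be the set of $\mu\in\M$ such that
\begin{equation}\label{eq:band}
|\hat\Lambda(t)-\Lambda_\mu(t)|\le\frac{\Lambda_\mu(t)}{\sqrt q}+\frac{\sqrt q}{r}\log\frac{8n^2}{\theta qr}
\qquad\text{for all }q,r\in\mathcal D_n\text{ and }t\ge0\text{ with }R(t)\ge r .
\end{equation}
For a class $\N\subset\M$, our interval is $[\lo,\up]$, where
\[
\lo=\inf\{\alpha(\mu):\mu\in\N\cap\mathcal C_n\},\qquad \up=\sup\{\alpha(\mu):\mu\in\N\cap\mathcal C_n\}.
\]
If $\N\cap\mathcal C_n$ is empty, the class is rejected. The constraints \eqref{eq:band} amount to bounds on $S_\mu(t)$, so they are linear in $\mu$. Probability statements about $\lo$ and $\up$ mean that the property holds on a measurable event of the stated probability.

To measure what is achievable at a given pair $(\mu,G)$, let $d$ be the Hellinger distance between the laws of one censored observation:
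\[
d(\mu,\tm)^2=\int_0^\infty\Big(\sqrt{f_\mu}-\sqrt{f_{\tm}}\Big)^2Q\,dt+\EE\Big[\Big(\sqrt{S_\mu}-\sqrt{S_{\tm}}\Big)^2(\log Y)\Big].
\]
Define the local moduli
\[
\Delta_\N^\pm(\eps)=\sup\big\{\pm(\alpha(\tm)-\alpha(\mu)):\ \tm\in\N,\ d(\mu,\tm)\le\eps\big\}.
\]
An upper limit $U$ is \emph{honest on $\N$} if $\PP_{\tm}(U\ge\alpha(\tm))\ge1-\theta$ for every $\tm\in\N$, under the given $G$. Lower limits are treated symmetrically. An honest competitor may thus be designed with full knowledge of $G$ and of the mixture $\mu$ at which it will be judged.

\begin{theorem}\label{th1}
Let $\mu\in\N\subset\M$, let $G$ be arbitrary and let $n\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-\theta$, $\lo\le\alpha\le\up$.
\item[(ii)] Suppose that $\alpha>0$ and $\bar s=\int s\,\mu(ds)<\infty$. With probability at least $1-\theta-\theta/n$,
\[
\alpha-\Delta^-_\N(\eps_n)\le\lo\le\alpha\le\up\le\alpha+\Delta_\N^+(\eps_n),\qquad
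\eps_n=\frac{C\log^{7/2}(8n^2/\theta)}{\sqrt n},
\]
where $C$ depends only on $\alpha$ and $\bar s$.
\item[(iii)] Every upper limit $U$ that is honest on $\N$ satisfies, for all $\eta>0$,
\[
\PP_\mu\big(U\ge\alpha+\Delta_\N^+(\eta/\sqrt n)\big)\ge1-\theta-\eta .
\]
The symmetric statement holds for lower limits and $\Delta_\N^-$.
\end{enumerate}
\end{theorem}

On each side, the interval therefore does as well with $n$ observations as the best tailor-made limit does with about $n/\log^7n$ observations.

The proof uses little of the model. It needs the true hazard $f/S$ to lie between two positive constants. It also needs each candidate $S$ to be analytic and bounded by one on $\{|\operatorname{Im}t|<\min(\operatorname{Re}t,1)\}$. Since $\operatorname{Re}e^t\ge1$ there, the second condition holds for all mixtures of generalized Pareto tails $\{1+(x-1)/\varsigma\}^{-s}$ over both $s$ and $\varsigma$. Theorem \ref{th1} extends to any class of such mixtures, with $C$ depending on the hazard bounds, and to other functionals such as extreme quantiles.

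\section{Optimal length of the interval under right censoring}\label{s3}

It remains to compute the moduli. Throughout, $\ell=\log(1/\eps)$ and $\eps\to0$. The main censoring assumption is
\begin{equation}\label{eq:cens}
C^{-1}e^{-\beta t}\le Q(t)\le Ce^{-\beta t}\quad(t\ge0),\qquad\text{for some }\beta\ge0 .
\end{equation}
It covers complete data, as well as the Fr\'echet and log-logistic censoring laws used by \citet{ADB24}. Put
\[
\kappa=\alpha+\beta,\qquad x_0=\frac{\alpha-\beta}2,\qquad \HH=\{z\in\mathbb C:\operatorname{Re}z>x_0\}.
\]
Let $H^\infty$ be the space of bounded analytic functions on $\HH$ that are real on $(x_0,\infty)$, with the supremum norm $\|\cdot\|_\infty$.

\subsection{An isolated heaviest component}

Write $[s]$ for the unit mass at $s$. Suppose that
\begin{equation}\label{eq:iso}
\mu=c_0[\alpha]+\nu,\qquad \operatorname{supp}\nu\subset[\sigma,\infty),\qquad \sigma>\alpha>0,\qquad \bar s<\infty .
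\end{equation}
Nothing else is assumed about $\nu$. Define the regularized Christoffel function
\begin{equation}\label{eq:lambda}
\lambda(\eps)=\inf\Big\{\int g\,d\nu+\eps\|g\|_\infty:\ g\in H^\infty,\ g\ge0\text{ on }(x_0,\infty),\ g(\alpha)=1\Big\}.
\end{equation}
We write $A\approx B$ if $A/B$ and $B/A$ are bounded by a power of $\ell$.

\begin{theorem}\label{th2}
Assume \eqref{eq:cens} and \eqref{eq:iso}. Let $0<c<c_0$ and $0<\tau<\sigma-\alpha$. Then
\[
\Delta^+_{\M}(\eps)\approx\Delta^+_{\M_c}(\eps)\approx\Delta^+_{\M_c^\tau}(\eps)\approx\lambda(\eps),
\]
and
\[
\Delta^-_{\M}(\eps)=\alpha,\qquad \Delta^-_{\M_c}(\eps)\approx\sqrt{\lambda(\eps)},\qquad \Delta^-_{\M_c^\tau}(\eps)\approx\lambda(\eps).
\]
\end{theorem}

Up to logarithms, the upper limit gains nothing from prior information. The lower limit pays a square root when no gap is known, and any known gap, however small, removes this cost.

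For fixed $\theta$, say that one of our limits has \emph{optimal error $r_n$ up to logarithms} if two statements hold for some $A$, each with probability at least $1-\theta-o(1)$. First, our limit lies within $r_n\log^An$ of $\alpha$. Second, any given honest limit on the same side lies at distance at least $r_n\log^{-A}n$ from $\alpha$.

\begin{corollary}\label{co1}
Under the assumptions of Theorem \ref{th2}, and up to logarithms, $\up$ has optimal error $\lambda(n^{-1/2})$ on each of the three classes. The limit $\lo$ has optimal error $\lambda(n^{-1/2})^{1/2}$ on $\M_c$ and $\lambda(n^{-1/2})$ on $\M_c^\tau$. Moreover, with $\tau_0=\sigma-\alpha$,
\begin{equation}\label{eq:arccos}
n^{-1/2}\le\lambda(n^{-1/2})\le8\,n^{-\frac1\pi\arccos\frac{\kappa}{\kappa+2\tau_0}} .
\end{equation}
If $\operatorname{supp}\nu$ has no finite accumulation point, then $\lambda(n^{-1/2})=n^{-1/2+o(1)}$.
\end{corollary}

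Raising the threshold corresponds to the choice $g(z)=e^{-t(z-\alpha)}$ in \eqref{eq:lambda}. It yields $n^{-\tau_0/(\kappa+2\tau_0)}$, the censored form of the Hall--Welsh rate. Since $\frac2\pi\arccos x>1-x$ on $(0,1)$, the bound \eqref{eq:arccos} is always smaller by a power of $n$.

\subsection{A continuum of tail indices}

Suppose now that $\operatorname{supp}\mu=[\alpha,\alpha^*]$ with $0<\alpha<\alpha^*<\infty$, and assume the following.
\begin{itemize}
\item[(E)] The absolutely continuous part of $\mu$ has a density that is positive almost everywhere on $[\alpha,\alpha^*]$. Near $\alpha$, $\mu$ is absolutely continuous, and its density is asymptotic to $A(s-\alpha)^{\gamma-1}$ as $s\downarrow\alpha$, for some $A,\gamma>0$.
\end{itemize}
The tail is then asymptotic to a multiple of $x^{-\alpha}(\log x)^{-\gamma}$. Let $j_{\gamma-1}$ be the first positive zero of the Bessel function $J_{\gamma-1}$, and let
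\[
K(k)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}} .
\]

\begin{theorem}\label{th3}
Assume (E).
\begin{enumerate}
\item[(a)] Under \eqref{eq:cens}, with $k=\kappa/\{\kappa+2(\alpha^*-\alpha)\}$,
\[
\Delta_\M^+(\eps)\sim\frac{j_{\gamma-1}^2\,\kappa\,(1-k^2)K(k)^2}{\ell^2}.
\]
\item[(b)] If $Y$ is bounded,
\[
\Delta_\M^+(\eps)\sim j_{\gamma-1}^2\,(\alpha^*-\alpha)\Big(\frac{\log\ell}{\ell}\Big)^2 .
\]
\item[(c)] In both cases, if $\mu\in\M_{c,\gamma}$, then $\Delta^-_{\M_{c,\gamma}}(\eps)=O(\Delta_\M^+(\eps))$.
\end{enumerate}
\end{theorem}

These moduli vary so slowly that the logarithmic loss in Theorem \ref{th1} disappears.

\begin{corollary}\label{co2}
Fix $\theta$. In cases (a) and (b) respectively, put
\[
r_n=\frac{4j_{\gamma-1}^2(\alpha+\beta)(1-k^2)K(k)^2}{\log^2n},\qquad
r_n=4j_{\gamma-1}^2(\alpha^*-\alpha)\Big(\frac{\log\log n}{\log n}\Big)^2 .
\]
For $\N=\M$, we have $0\le\up-\alpha\le(1+o(1))r_n$ with probability at least $1-\theta-o(1)$. Every upper limit $U$ honest on $\M$ satisfies $U-\alpha\ge(1-o(1))r_n$ with probability at least $1-\theta-o(1)$. If $\mu\in\N=\M_{c,\gamma}$, the two-sided interval has length $O(r_n)$ with probability at least $1-\theta-o(1)$.
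\end{corollary}

For comparison, the local index $f_\mu(t)/S_\mu(t)$ equals $\alpha+(\gamma+o(1))/t$. In case (a) it still exceeds $\alpha$ by about $\gamma\kappa/\log n$ at the largest observation, so no choice of threshold reduces the Pareto approximation error to order $r_n$. In case (b), regular variation alone would not even identify $\alpha$.

\section{Examples}\label{s4}

\textbf{Example 01: a categorical covariate.} Here $\mu$ has finitely many atoms, and the procedure is given no bound on their number. No logarithm is lost, whatever the censoring.

\begin{proposition}\label{pr1}
Let $\mu$ satisfy \eqref{eq:iso} and have finite support. Let $0<c<c_0$ and $0<\tau<\sigma-\alpha$, let $G$ be arbitrary and fix $\theta$. For large $n$, with probability at least $1-\theta-\theta/n$,
\[
\up-\alpha\le Cn^{-1/2}\ \text{ on }\M,\qquad \alpha-\lo\le Cn^{-1/4}\ \text{ on }\M_c,\qquad \alpha-\lo\le Cn^{-1/2}\ \text{ on }\M_c^\tau .
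\]
These orders are optimal, because $\Delta^\pm_{\M_c^\tau}(\eps)\ge\eps/C$ and $\Delta^-_{\M_c}(\eps)\ge\sqrt\eps/C$ for small $\eps$.
\end{proposition}

\noindent\textbf{Example 02: a smooth covariate.} Suppose that, given $X>u$, $W$ has a smooth positive density on a closed ball of $\mathbb R^p$. Let $a(\cdot)$ be smooth and positive, with a unique minimum that is interior and nondegenerate. By the Morse lemma and Sard's theorem, (E) holds with $\gamma=p/2$. The factor $j_{p/2-1}^2$ in Corollary \ref{co2} is then the first Dirichlet eigenvalue of the unit ball of $\mathbb R^p$. Censoring enters through $\kappa(1-k^2)K(k)^2$, which grows only like $(\alpha^*-\alpha)\log^2\beta$ as $\beta\to\infty$.

\begin{table}[h]
\centering
\caption{Errors of the two limits. The second row holds up to logarithms.}
\begin{tabular}{llll}
\toprule
Mixing distribution & Censoring & Upper limit, on $\M$ & Lower limit\\
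\midrule
finite support & arbitrary & $n^{-1/2}$ & $n^{-1/4}$, on $\M_c$\\
isolated first atom & \eqref{eq:cens} & $\lambda(n^{-1/2})$ & $\lambda(n^{-1/2})^{1/2}$, on $\M_c$\\
condition (E) & \eqref{eq:cens} or bounded & $(1+o(1))r_n$ & $O(r_n)$, on $\M_{c,\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and perspectives}\label{s5}

Unobserved heterogeneity can make the bias of tail index estimators decay arbitrarily slowly. It also supplies a positivity constraint, which is strong enough to allow honest limits that adapt to each distribution. We have constructed such limits under arbitrary censoring and computed their accuracy in the main cases.

The results assume that \eqref{eq:model} holds above the chosen threshold and that censoring is independent of the covariate. The power of the logarithm in Theorem \ref{th1} has not been optimized, and we do not know whether some loss is unavoidable. The band \eqref{eq:band} was chosen for a short proof. It is conservative, and we have not studied it numerically. The exact constant for the lower limit under (E), and the moduli for generalized Pareto mixtures, remain open.

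\section{Appendix: Proofs of the theorems and corollaries}

We drop the subscript $\mu$, put a tilde on quantities attached to $\tm$, and write $D=\tilde S-S$. Constants $C$ may change from line to line. After the proof of Theorem \ref{th1} they may depend on $\mu$, $G$ and the class, but never on $\eps$ or $\tm$.

Applying the Hellinger distance to the event $\{\log Z\ge t\}$ gives
\begin{equation}\label{eq:H}
\Big|\sqrt{\tilde S(t)}-\sqrt{S(t)}\Big|\le d(\mu,\tm)/\sqrt{Q(t)} .
\end{equation}
Since $Y>1$, we have $Q(t_0)>0$ for some $t_0>0$. A Laplace transform is determined by its values on an interval, so $d(\mu,\tm)\to0$ implies that $\tm\to\mu$ weakly. In particular,
\begin{equation}\label{eq:cons}
\Delta_\N^-(\eps)\to0\qquad\text{for }\N=\M_c,\ \M_c^\tau,\ \M_{c,\gamma},
\end{equation}
because otherwise a fixed mass would remain at a fixed distance below $\alpha$.

\subsection{Validity and local optimality}

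\begin{proof}[Proof of Theorem \ref{th1}]
(i) Let $N(t)$ count the uncensored observations with $\log Z_i\le t$. Its compensator is $\int R\,d\Lambda$. Fix $q,r\in\mathcal D_n$ and a sign. The process $\phi=\pm rq^{-1/2}\mathbf 1\{R\ge r\}/R$ is predictable and $|\phi|\le1$. Hence
\[
\mathcal E(t)=\exp\Big\{\int_0^t\phi\,dN-\int_0^t(e^\phi-1)R\,d\Lambda\Big\}
\]
is a nonnegative local martingale starting at one. Since $e^\phi-1\le\phi+\phi^2$, whenever $R(t)\ge r$ we have
\[
\log\mathcal E(t)\ge\pm rq^{-1/2}\{\hat\Lambda(t)-\Lambda(t)\}-(r/q)\Lambda(t).
\]
By Ville's inequality, $\sup_t\mathcal E(t)$ exceeds $8n^2/(\theta qr)$ with probability at most $\theta qr/(8n^2)$. The elements of $\mathcal D_n$ sum to at most $2n$. A union bound over $q$, $r$ and the sign gives $\PP(\mu\in\mathcal C_n)\ge1-\theta$.

(ii) Put $L=\log(8n^2/\theta)$. It suffices to show that, with the stated probability, $\mu\in\mathcal C_n$ and every $\tm\in\mathcal C_n$ satisfies $d(\mu,\tm)^2\le CL^7/n$. As $d^2\le2$, we may assume $n\ge16L^2$. Note that $\alpha\le f/S\le\bar s$.

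Let $H=SQ$, which is left-continuous, and let $t^*=\max\{t:nH(t)\ge16L^2\}$. Then $\Lambda(t^*)\le L$, $t^*\le L/\alpha$ and $Q(t^*)\ge1/n$. We may represent $R(t)$ as $\#\{i:U_i\le H(t)\}$, with independent uniform variables $U_i$. For each dyadic $p\le1$ with $np\ge8L$, Chernoff's bound gives $\PP(\#\{i:U_i\le p\}<np/2)\le e^{-L}$. There are at most $n$ such $p$. So, outside an event of probability $\theta/n$,
\begin{equation}\label{eq:R}
R(t)\ge nH(t)/4\qquad(t\le t^*).
\end{equation}
Assume \eqref{eq:R}, and let $\mu,\tm\in\mathcal C_n$.

\emph{Survival functions.} For $t\le t^*$, choose $r\in\mathcal D_n\cap(nH(t)/8,nH(t)/4]$. Put $x=\max\{8,r\Lambda(t)/L\}\le n$ and choose $q\in\mathcal D_n\cap(x/2,x]$. Applying \eqref{eq:band} to both measures and using $q>4$, we get
\begin{equation}\label{eq:Lam}
|\tilde\Lambda-\Lambda|\le\frac{4\Lambda}{\sqrt q}+\frac{4\sqrt qL}r\le C\omega,\qquad
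\omega:=\sqrt{\frac{\Lambda L}{nH}}+\frac L{nH}.
\end{equation}
The function $\omega$ is nondecreasing and at most one on $[0,t^*]$. Hence $|D|\le CS\omega$ and $\tilde S\le CS$ there.

\emph{Densities.} Fix $0<t\le t^*$, and put $w=\min(t,1)$ and $I=[t-w/4,t]$. Then $\sup_I|D|\le CS(t)\omega(t)$. The function $D$ is analytic and bounded by $2$ on the disc of radius $3w/8$ about the midpoint of $I$. On $I$, its Taylor polynomial $P$ of degree $m=\lceil L\rceil$ therefore satisfies $|D-P|\le3^{-m}$ and $|D'-P'|\le Cm3^{-m}/w$. Markov's inequality for polynomials gives $\sup_I|P'|\le(8m^2/w)\sup_I|P|$. Since $3^{-m}\le1/n\le S(t)\omega(t)$,
\[
|\tilde f(t)-f(t)|\le CL^2S(t)\omega(t)/w .
\]
If $|\tilde f-f|\le a+b$ with $a,b\ge0$, then $(\sqrt{\tilde f}-\sqrt f)^2\le4a^2/f+2b$. Applying this to the two terms of $\omega$ yields
\[
\Big(\sqrt{\tilde f}-\sqrt f\Big)^2Q\le\frac{CL^5\Lambda}{nw^2}+\frac{CL^3}{nw}.
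\]
Let $t_1=\min(1/n,t^*)$. As $\Lambda(t)\le\bar st$, the integral of this bound over $[t_1,t^*]$ is at most $CL^7/n$.

\emph{Remaining terms.} Write $Y^*=\log Y$. Since $\PP(Q(Y^*)\le x)\le x$ and $Q(t^*)\ge1/n$, we have $\EE[1/Q(Y^*\wedge t^*)]\le1+\log n$. By \eqref{eq:Lam}, $\tilde\Lambda\le C\{\Lambda+L/(nH)\}$. Therefore
\[
\int_0^{t_1}(f+\tilde f)Q\,dt\le\EE\big[(\Lambda+\tilde\Lambda)(Y^*\wedge t_1)\big]\le CL^2/n .
\]
On $[0,t^*]$ we have $D^2/S\le CL^2/(nQ)$, so the censored observations in this range contribute at most $CL^3/n$ to $d^2$. Finally, $\{\log Z>t^*\}$ has probability at most $16L^2/n$ under $\mu$. Its probability under $\tm$ is at most $CL^2/n$, because $\tilde S(t^*)\le CS(t^*)$. Adding these bounds proves (ii).

(iii) If $d(\mu,\tm)\le\eta/\sqrt n$, the total variation distance between the two laws of the sample is at most $\sqrt n\,d(\mu,\tm)\le\eta$. For $\tm\in\N$, honesty then gives $\PP_\mu(U\ge\ta)\ge1-\theta-\eta$. Let $\ta$ increase to its supremum. Lower limits are handled in the same way.
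\end{proof}

\subsection{An isolated heaviest component}

Put $\chi(z)=(\alpha-x_0+1)/(z-x_0+1)$. Both $\chi$ and $z\chi$ belong to $H^\infty$. On $(x_0,\infty)$, $\chi$ is positive and decreasing, and $\chi(\alpha)=1$. For a signed measure $\rho$, define $S_\rho$ and $f_\rho$ by linearity and put
\[
\|\rho\|=\sup_{t\ge0}\,e^{x_0t}\max\{|S_\rho(t)|,|f_\rho(t)|\}.
\]

\begin{lemma}\label{le1}
Assume \eqref{eq:cens}, $\alpha>0$, and $S(t)\ge C^{-1}e^{-\alpha t}(1+t)^{-\gamma}$ for some $\gamma\ge0$.
\begin{enumerate}
\item[(a)] If $\|\tm-\mu\|\le\eps$, then $d(\mu,\tm)\le C\eps\,\ell^{(1+\gamma)/2}$.
\item[(b)] If $d(\mu,\tm)\le\eps$ and $\ta\ge\alpha-\kappa/4$, then $|\int g\chi^2\,d(\tm-\mu)|\le C\eps\ell\|g\|_\infty$ for all $g\in H^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=2\ell/\kappa$, so that $e^{-\kappa T/2}=\eps$.

(a) On $[0,T]$ we have $D'^2Q/f\le C\eps^2\ell^\gamma$ and $D^2/S\le C\eps^2\ell^\gamma e^{\beta t}$. Also $\EE[e^{\beta Y^*};Y^*\le T]\le C\ell$. The range $[0,T]$ thus contributes at most $C\eps^2\ell^{1+\gamma}$ to $d^2$. The rest is at most $\{S(T)+\tilde S(T)\}Q(T)\le C\eps^2$.

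(b) For $t\le T$, \eqref{eq:H} and $S(t)\le e^{-\alpha t}$ give $\tilde S(t)\le Ce^{-\alpha t}$, and then $e^{x_0t}|D(t)|\le C\eps$. For $t>T$, use $\tilde S(t)\le\tilde S(T)e^{-\ta(t-T)}$ to get $e^{x_0t}|D(t)|\le C\eps e^{-\kappa(t-T)/4}$. Hence $\int_0^\infty e^{x_0t}|D|\,dt\le C\eps\ell$.

Laplace inversion along vertical lines approaching $\partial\HH$ gives $g(s)\chi(s)^2=\int_0^\infty v(t)e^{-(s-x_0)t}dt$ with $|v|\le C\|g\|_\infty$. The integral to be bounded equals $\int_0^\infty v(t)e^{x_0t}D(t)\,dt$.
\end{proof}

Assume \eqref{eq:iso} and write $E(g)=\int g\,d\nu+\eps\|g\|_\infty$. The function $\lambda$ is nondecreasing and at most $2$, and
\begin{equation}\label{eq:scale}
\lambda(A\eps)\le A\lambda(\eps)\qquad(A\ge1).
\end{equation}
The next lemma shows that $\lambda$ controls test functions on a whole neighbourhood of $\alpha$, even if they are nonnegative only on $[\sigma,\infty)$.

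\begin{lemma}\label{le2}
For small $\eps$, the following hold.
\begin{enumerate}
\item[(a)] If $g\in H^\infty$ is nonnegative on $[\sigma,\infty)$, then $|g(z)|\le CE(g)/\lambda(\eps)$ for all complex $z$ with $|z-\alpha|\le1/\ell$.
\item[(b)] There is $g\in H^\infty$, nonnegative on $(x_0,\infty)$, with $E(g)\le C\lambda(\eps)$ and $g\ge1$ on $[\alpha-1/\ell,\alpha]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_\zeta(z)=(z-\zeta)/(z+\bar\zeta-2x_0)$ be the Blaschke factor of $\HH$ with zero $\zeta$. Its modulus is an increasing function of the hyperbolic distance between $z$ and $\zeta$, and $(x_0,\infty)$ is a geodesic. Let $\DD$ be the open hyperbolic disc with centre $\alpha$ whose radius is one third of the distance from $\alpha$ to $\sigma$. Given $g\not\equiv0$ as in (a), we modify its zeros, counted with multiplicity, in three steps.

First, for every zero $\zeta\in\DD\cup(x_0,\alpha)$, multiply $g$ by $b_\zeta/B_\zeta$, where $b_\zeta=\inf_{s\ge\sigma}|B_\zeta(s)|$. Such a $\zeta$ is at least as close to every point of $\DD$ as to any point of $[\sigma,\infty)$. The multiplier therefore has modulus at least one on $\DD$ and at most one on $[\sigma,\infty)$. Nonreal zeros come in conjugate pairs, so the function stays real on the axis and nonnegative on $[\sigma,\infty)$. If there are infinitely many zeros, they accumulate only at $x_0$, and the product converges by the Blaschke condition. Division by a Blaschke product preserves the supremum norm \citep[Chapter II]{Gar81}, so the norm does not increase.

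Second, for each of the finitely many zeros $\zeta\in(\alpha,\sigma)\setminus\DD$, multiply by $B_\sigma/B_\zeta$. The points of $\DD$ are closer to $\zeta$ than to $\sigma$, and the reverse holds on $[\sigma,\infty)$. The same inequalities are therefore preserved.

Third, if the function now has a zero of odd order at $\sigma$, multiply by $B_\sigma/\inf_\DD|B_\sigma|$.

The resulting $g_1\in H^\infty$ is nonnegative on $(x_0,\infty)$ and has no zero in $\DD$. It satisfies
\[
|g_1|\ge|g|\ \text{ on }\DD,\qquad E(g_1)\le CE(g).
\]
The function $u=\log(\|g_1\|_\infty/|g_1|)$ is nonnegative and harmonic in $\DD$. Harnack's inequality gives
\begin{equation}\label{eq:har}
|u(z)-u(\alpha)|\le(C/\ell)\min\{u(z),u(\alpha)\}\qquad(|z-\alpha|\le1/\ell).
\end{equation}

(a) If $|g_1(z)|\le E(g_1)$, the claim follows from $\lambda\le2$. Otherwise $u(z)\le\ell$, and \eqref{eq:har} gives $|g_1(z)|\le Cg_1(\alpha)\le CE(g_1)/\lambda(\eps)$.

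(b) Start from a function $g$ admissible in \eqref{eq:lambda} with $E(g)\le2\lambda(\eps)$. Then $g_1(\alpha)\ge1$ and $u(\alpha)\le\ell+C$. By \eqref{eq:har}, a constant multiple of $g_1$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Mixing $\mu$ with $[s]$, the latter with weight $\eps^2/2$, moves it by at most $\eps$ in the distance $d$. Letting $s\downarrow0$ gives $\Delta_\M^-(\eps)=\alpha$.

\emph{Upper bounds.} Let $d(\mu,\tm)\le\eps$. By \eqref{eq:cons}, in all remaining cases we may assume $\ta\ge\alpha-\min(\kappa/4,\tau/2)$. For $g\in H^\infty$ nonnegative on $(x_0,\infty)$, put
\[
m_i=\int(s-\alpha)^ig(s)\chi(s)^4\,\tm(ds),\qquad i=0,1,2 .
\]
Lemma \ref{le1}(b), applied to $(z-\alpha)^i\chi^2g$, gives
\begin{equation}\label{eq:mom}
|m_1|+m_2\le C\ell E(g),\qquad m_0\ge c_0g(\alpha)-C\ell E(g).
\end{equation}
The function $g_0(z)=e^{-t(z-\alpha)}$ with $t=2\ell/(\kappa+2\tau_0)$ satisfies $E(g_0)\le2\eps^{2\tau_0/(\kappa+2\tau_0)}$. So $\lambda(\eps)$ is bounded by a positive power of $\eps$. For the function $g$ of Lemma \ref{le2}(b), we conclude that $m_0\ge c_0/2$ and $|m_1|+m_2\le C\ell\lambda(\eps)$.

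Since $(\ta-\alpha)m_0\le m_1$, we get $\Delta_\M^+(\eps)\le C\ell\lambda(\eps)$. This also covers the two subclasses.

Now let $h=\alpha-\ta>0$. If $\tm\in\M_c^\tau$, then $(s-\ta)(s-\ta-\tau)\ge0$ on its support, so
\[
0\le m_2+(2h-\tau)m_1-h(\tau-h)m_0 .
\]
As $h\le\tau/2$, this gives $h\le C\ell\lambda(\eps)$.

If $\tm\in\M_c$, the atom at $\ta$ gives $ch^2g(\ta)\le m_2\le C\ell E(g)$ for every $g$ allowed in \eqref{eq:mom}. The choice $g_0$ shows that $h\le1/\ell$. The function of Lemma \ref{le2}(b) then gives $h^2\le C\ell\lambda(\eps)$.

\emph{Lower bounds.} Fix $p\in(c/c_0,1)$. For $0<h\le1/(2\ell)$, let $\xi$ be one of the measures
\begin{equation}\label{eq:xi}
[\alpha+h],\qquad[\alpha-h],\qquad p\,[\alpha-(1-p)h]+(1-p)\,[\alpha+ph].
\end{equation}
The third has mean $\alpha$. Put $i=1$ for the first two and $i=2$ for the third. Let $\mathcal K$ be the convex cone generated by $\xi$ and by the masses $[s]$, $s\ge\sigma$.

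Suppose that $\|\rho-\mu\|\ge\eps$ for all $\rho\in\mathcal K$. The map $\rho\mapsto e^{x_0t}(S_\rho,f_\rho)$ embeds these measures isometrically in $C_0([0,\infty))^2$. By the Hahn--Banach theorem, some functional of norm one is nonnegative on $\mathcal K$ and at most $-\eps$ at $\mu$. It has the form $\rho\mapsto\int V\,d\rho$, where
\[
V(z)=\int e^{-(z-x_0)t}\{v_1(dt)+z\,v_2(dt)\}
\]
and the total variations of the real measures $v_1,v_2$ sum to one. Thus
\[
V\ge0\text{ on }[\sigma,\infty),\qquad \int V\,d\xi\ge0,\qquad \int V\,d\nu+\eps\le-c_0V(\alpha).
\]
The function $g=V\chi$ is not identically zero and has $\|g\|_\infty\le C$. Hence
\[
0<E(g)\le-CV(\alpha)\le C\int\{V-V(\alpha)\}\,d\xi\le Ch^i\sup_{|s-\alpha|\le h}|V^{(i)}(s)| .
\]
By Lemma \ref{le2}(a) and Cauchy's estimate, the supremum is at most $C\ell^iE(g)/\lambda(\eps)$. It follows that $\lambda(\eps)\le C(h\ell)^i$.

Consequently, for $h=\lambda(\eps)^{1/i}/(C'\ell)$ with $C'$ large, some $\rho\in\mathcal K$ satisfies $\|\rho-\mu\|<\eps$. Its total mass is within $\eps$ of one. After normalization we obtain $\tm\in\M$ with $\|\tm-\mu\|\le C\eps$, and Lemma \ref{le1}(a) gives $d(\mu,\tm)\le C\eps\ell^{1/2}$.

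By weak convergence, the weight of $\xi$ in $\tm$ tends to $c_0$. In the first two cases, $\tm\in\M_c^\tau$ and $\ta=\alpha\pm h$. In the third, $\tm\in\M_c$ and $\ta=\alpha-(1-p)h$. To finish, replace $\eps$ by $\eps/\ell$ and use \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
The optimality statements follow from Theorem \ref{th2}, \eqref{eq:scale} and Theorem \ref{th1} with $\eta=1/\log n$. The lower bound in \eqref{eq:arccos} holds because $\|g\|_\infty\ge g(\alpha)$. For the upper bound, take
\[
g(z)=\cosh^2\Big(\frac\ell\pi\arccos\frac{z-x_0}{\sigma-x_0}\Big).
\]
Since $\cosh$ is even, $g$ is analytic across $[\sigma,\infty)$, where it takes values in $[0,1]$. It is positive on $(x_0,\sigma)$. On $\HH$ the real part of the arccosine lies in $[0,\pi/2]$, so $\|g\|_\infty\le1/\eps$ and $E(g)\le2$. Also
\[
g(\alpha)\ge\frac14\exp\Big(\frac{2\ell}\pi\arccos\frac\kappa{\kappa+2\tau_0}\Big),
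\]
which gives \eqref{eq:arccos}.

For the last claim, fix $A>0$. Multiply $e^{-t(z-\alpha)}$ by the finitely many factors $B_s^2$ with $s\in\operatorname{supp}\nu$ and $s<\alpha+A$. Taking $t=2\ell/(\kappa+2A)$ gives $\lambda(\eps)\le C_A\eps^{2A/(\kappa+2A)}$, and $A$ is arbitrary.
\end{proof}

\subsection{A continuum of tail indices}

For a positive measure $\rho$ on $[-1,1]$ with infinite support, put
\[
e(\rho,m)=\min_{\deg p<m}\frac{\int(1-x)p^2\,d\rho}{\int p^2\,d\rho}.
\]
The $m$-point Gauss quadrature of $\rho$ has positive weights and is exact for polynomials of degree less than $2m$. Its largest node is $1-e(\rho,m)$. For a multiple $\varpi$ of the Jacobi weight $(1-x)^{\gamma-1}dx$, Theorem 8.1.2 of \citet{Sze75} gives
\begin{equation}\label{eq:jac}
e(\varpi,m)\sim j_{\gamma-1}^2/(2m^2).
\end{equation}
For a fixed measure, the following extension is known \citep{LL08}. We need it for slightly varying measures, so we include a proof.

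\begin{lemma}\label{le3}
Assume (E). Let $\psi_m$ and $\psi$ be decreasing $C^1$ diffeomorphisms of $[\alpha,\alpha^*]$ onto $[-1,1]$, with $\psi_m\to\psi$ in $C^1$. Let $\rho_m$ be the image of $\mu$ under $\psi_m$. Then $e(\rho_m,m)\sim j_{\gamma-1}^2/(2m^2)$. Moreover, uniformly over polynomials of degree at most $m$,
\begin{equation}\label{eq:reg}
\sup_{[-1,1]}|p|\le e^{o(m)}\|p\|_{L^2(\rho_m)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. For some $b>0$ and all large $m$, the density of the absolutely continuous part of $\rho_m$ exceeds $b$ outside a set of length $\eta$. If $\|p\|_{L^2(\rho_m)}=1$, then $|p|\le(b\eta)^{-1/2}$ outside a set of length $2\eta$. The Remez inequality \citep[Section 5.1]{BE95} gives $\sup|p|\le(b\eta)^{-1/2}e^{Cm\sqrt\eta}$, with $C$ absolute. This proves \eqref{eq:reg}. The same argument applies to $\varpi$.

Choose the multiple $\varpi$ and $h>0$ so that, for large $m$, the ratio $d\rho_m/d\varpi$ lies between $(1+\eta)^{-1}$ and $1+\eta$ on $[1-h,1]$. Let $(\rho,\rho')$ be the pair $(\varpi,\rho_m)$ in either order. Suppose that $l\le m$ and $e(\rho,l)=O(m^{-2})$. Let $p$ attain $e(\rho,l)$ with $\int p^2d\rho=1$, and put
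\[
p_1(x)=p(x)\{(1+x)/2\}^{\lfloor\eta m\rfloor}.
\]
By \eqref{eq:reg}, $p_1$ is exponentially small on $[-1,1-h]$. Therefore
\[
\int(1-x)p_1^2\,d\rho'\le(1+\eta)e(\rho,l)+o(m^{-2}).
\]
We also have $p_1^2\ge p^2\{1-m(1-x)\}$, and the right side is nonpositive on $[-1,1-h]$ for large $m$. Hence
\[
\int p_1^2\,d\rho'\ge(1+\eta)^{-1}\{1-m\,e(\rho,l)\}.
\]
It follows that $e(\rho',l+\lfloor\eta m\rfloor)\le(1+\eta)^2e(\rho,l)+o(m^{-2})$. Apply this first with $\rho=\varpi$ and $l=m-\lfloor\eta m\rfloor$, and then with $\rho=\rho_m$ and $l=m$. Use \eqref{eq:jac} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\mathcal O_\vartheta$ be the interior of the ellipse with foci $\pm1$ and sum of semi-axes $e^\vartheta$. We use two classical facts due to Bernstein. A polynomial of degree at most $l$ that is bounded by one on $[-1,1]$ is bounded by $e^{l\vartheta}$ on $\mathcal O_\vartheta$. An analytic function bounded by one on $\mathcal O_\vartheta$ is, on $[-1,1]$, within $C_\vartheta e^{-l\vartheta}$ of a polynomial of degree less than $l$.

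\emph{Change of variable.} In case (a), write $K=K(k)$ and $K'=K(\sqrt{1-k^2})$. The Schwarz--Christoffel map
\[
w(z)=\int_0^{2(z-x_0)/\kappa}\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}}
\]
sends the upper half of $\HH$ onto the rectangle $(0,K)\times(0,K')$. It maps $x_0,\alpha,\alpha^*,\infty$ to $0,K,K+iK',iK'$. The function $\psi=\cosh\{\pi(K-w)/K'\}$ is real on $(x_0,\infty)$. By reflection, it extends to a conformal map of $\HH$ onto $\mathcal O_\vartheta$, where $\vartheta=\pi K/K'$. It is decreasing on the axis, with $\psi(\alpha)=1$ and $\psi(\alpha^*)=-1$. As $z\uparrow\alpha$, we have $(K-w)^2\sim4(\alpha-z)/\{\kappa(1-k^2)\}$, so
\[
|\psi'(\alpha)|=\frac{2\pi^2}{\kappa(1-k^2)K'^2}.
\]
Put $\psi_m=\psi$ and $M=\ell/(2\vartheta)$.

In case (b), let $\psi$ be the decreasing affine map of $[\alpha,\alpha^*]$ onto $[-1,1]$. Choose $t_0>0$ with $Q(t_0)>0$. Let $\psi_m$ be the affine function of $y=e^{-t_0s/(2m)}$ that agrees with $\psi$ at $\alpha$ and $\alpha^*$. It is decreasing in $s$, and it converges to $\psi$ in $C^1([\alpha,\alpha^*])$. Put $M=\ell/(2\log\ell)$, and in this case read $\chi\equiv1$ below.

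Substitution shows that both (a) and (b) amount to
\begin{equation}\label{eq:goal}
\Delta_\M^+(\eps)\sim\frac{j_{\gamma-1}^2}{2M^2|\psi'(\alpha)|}.
\end{equation}
Fix a small $\eta>0$. Note that (E) implies the lower bound on $S$ required in Lemma \ref{le1}.

\emph{Lower bound.} Let $m=\lceil(1+\eta)M\rceil$. Take the $m$-point Gauss quadrature of the image of $\mu$ under $\psi$, and let $\tm$ be its image under $\psi^{-1}$. By Lemma \ref{le3},
\[
\ta-\alpha\sim\frac{j_{\gamma-1}^2}{2m^2|\psi'(\alpha)|}.
\]
The measures $\mu$ and $\tm$ give the same integral to every polynomial in $\psi$ of degree less than $2m$. We check that $d(\mu,\tm)\le\eps$.

In case (a), choose $\vartheta'<\vartheta$ with $(1+\eta)\vartheta'>\vartheta$. The functions $e^{-(z-x_0)t}$ and $ze^{-(z-x_0)t}$ are bounded on $\psi^{-1}(\mathcal O_{\vartheta'})$, uniformly in $t\ge0$. Polynomial approximation gives $\|\tm-\mu\|\le Ce^{-2m\vartheta'}$. Lemma \ref{le1}(a) then yields $d(\mu,\tm)\le\eps$ for small $\eps$.

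In case (b), Taylor's formula gives $|D|+|D'|\le C^m/(2m-1)!=\eps^{1+\eta+o(1)}$ on a bounded interval containing all possible values of $\log Z$. Since $f$ and $S$ are bounded below there, again $d(\mu,\tm)\le\eps$.

\emph{Upper bound.} Now let $m=\lfloor(1-\eta)M\rfloor$ and $d(\mu,\tm)\le\eps$. In case (a), assume also $\ta\ge\alpha-\kappa/4$. We claim that every real polynomial $P$ of degree less than $2m$, with $\sup_{[-1,1]}|P|\le e^{o(m)}$, satisfies
\begin{equation}\label{eq:poly}
\Big|\int P(\psi_m)\chi^2\,d(\tm-\mu)\Big|\le\eps^{\eta/2}
\end{equation}
for small $\eps$. In case (a), $\|P(\psi)\|_\infty\le e^{2m\vartheta+o(m)}$, and Lemma \ref{le1}(b) applies. In case (b), regard $P(\psi_m)$ as a polynomial in $y$. On $|y|=1$ we have $|\psi_m|\le Cm$, so the absolute values of its coefficients sum to at most $(Cm)^{2m}=\eps^{-1+\eta+o(1)}$. The integral of $y^i$ against $\tm-\mu$ is $D(it_0/(2m))$, which is $O(\eps)$ by \eqref{eq:H}. This proves the claim.

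Suppose that $\ta\ge\alpha$. Let $p$ attain $e_m=e(\rho_m,m)$ with $\int p^2d\rho_m=1$. On $[\alpha,\alpha^*]$ we have $0\le1-\chi^2\le C(1-\psi_m)$. By \eqref{eq:reg} and \eqref{eq:poly},
\[
\int p(\psi_m)^2\chi^2\,d\tm\ge1-o(1),\qquad
\int(1-\psi_m)p(\psi_m)^2\chi^2\,d\tm\le e_m+\eps^{\eta/2}.
\]
Since $\psi_m$ is decreasing, $1-\psi_m(\ta)\le(1+o(1))e_m$. By Lemma \ref{le3},
\[
\ta-\alpha\le(1+o(1))\frac{j_{\gamma-1}^2}{2m^2|\psi'(\alpha)|}.
\]
Letting $\eta\to0$ in the two bounds proves \eqref{eq:goal}.

\emph{Part (c).} Keep $m$ as in the upper bound. Let $\tm\in\M_{c,\gamma}$ satisfy $d(\mu,\tm)\le\eps$ and $\ta<\alpha$. By \eqref{eq:cons}, $\alpha-\ta=o(1)$, so \eqref{eq:poly} is available. Fix an even integer $r>\gamma$ and put $l=\lfloor m/r\rfloor$. With $T_l$ the Chebyshev polynomial, take
\[
P(x)=\Big\{\frac{1-T_l(x)}{l^2(1-x)}\Big\}^r .
\]
Then $P\ge0$ on $\mathbb R$ and $P\ge1$ on $[1,\infty)$. On $[-1,1]$ we have $P\le\min\{1,2^rl^{-2r}(1-x)^{-r}\}$, so (E) gives $\int P\,d\rho_m\le Cm^{-2\gamma}$. By \eqref{eq:poly},
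\[
c(\alpha-\ta)^\gamma\le\tm([\ta,\alpha])\le\int P(\psi_m)\chi^2\,d\tm\le Cm^{-2\gamma}.
\]
Hence $\alpha-\ta=O(M^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
Apply Theorem \ref{th1} with $\eta=1/\log n$. Both $\log(1/\eps_n)$ and $\log(\sqrt n/\eta)$ are asymptotic to $\frac12\log n$. The claims follow from Theorem \ref{th3} and the inequality $\Delta^+_{\M_{c,\gamma}}\le\Delta_\M^+$.
\end{proof}

\subsection{Finite mixtures}

\begin{proof}[Proof of Proposition \ref{pr1}]
Let $\alpha=s_1<\dots<s_m$ be the atoms of $\mu$, and choose $b>0$ with $Q(2mb)>0$. Work on the event used in the proof of Theorem \ref{th1}(ii). In \eqref{eq:band}, take $q=n$ and $r$ of order $n$. For large $n$, every $\tm\in\mathcal C_n$ then satisfies $|D|\le Cn^{-1/2}$ on $[0,2mb]$. Put
\[
y(s)=e^{-b\alpha}-e^{-bs},\qquad g(s)=\prod_{l=2}^m(e^{-bs}-e^{-bs_l})^2 .
\]
For $i=0,1,2$, the function $y^ig$ is a polynomial of degree at most $2m$ in $e^{-bs}$. Therefore
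\[
\int y^ig\,d\tm=c_0g(\alpha)\mathbf 1\{i=0\}+O(n^{-1/2}).
\]
The inequality $y(\ta)\int g\,d\tm\le\int yg\,d\tm$ gives the first bound. If $\tm\in\M_c$ and $\ta<\alpha$, then $g(\ta)\ge g(\alpha)$. Hence $c\,y(\ta)^2g(\alpha)\le Cn^{-1/2}$, which is the second bound. If also $\tm\in\M_c^\tau$, then
\[
0\le\int\{y-y(\ta)\}\{y-y(\ta+\tau)\}\,g\,d\tm=c_0g(\alpha)\,y(\ta)\,y(\ta+\tau)+O(n^{-1/2}).
\]
Here $y(\ta)<0$, and $y(\ta+\tau)$ is bounded below by a positive constant. This gives the third bound.

For the moduli, replace $[\alpha]$ in $\mu$ by one of the measures \eqref{eq:xi}, with $h\le\alpha/4$ and with $i=1$ or $2$ as there. Then $|\tilde f-f|\le Ch^i(1+t)^2e^{-3\alpha t/4}$, while $f\ge c_0\alpha e^{-\alpha t}$. Censoring cannot increase the Hellinger distance, so $d^2\le\int(\tilde f-f)^2/f\,dt\le Ch^{2i}$. For small $h$, the perturbed measure belongs to $\M_c^\tau$ when $i=1$ and to $\M_c$ when $i=2$.
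\end{proof}

\end{document}
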